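\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ra}{\rightarrow}
\newcommand{\ag}{\mathsf{Ag}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Lm}{\mathit{Lm}}
\newcommand{\All}{\mathit{All}}
\newcommand{\Some}{\mathit{Some}}
\newcommand{\TB}{\mathbf{TB}_\Sigma}

\begin{document}

\title{Epistemic Logic under Horn Conditions on\\ Reflexive Similarity Graphs\\
{\large Axiomatization, Small Models and Exact Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

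\begin{abstract}
Liang and W\'ang interpret individual, common, distributed and mutual knowledge over graphs weighted by sets of epistemic abilities, and leave open what happens under further conditions on similarity. For a fixed finite set of agents, we settle this for every class of reflexive similarity frames that is closed under subframes and squares. This covers all Horn conditions on such frames, for example triangle inequalities, and arbitrary unions of the classes they define. The logic of each class is determined by a finite invariant. If the language has common knowledge for every set of its basic modalities, the logic is axiomatized by adding one scheme to the logic of reflexive symmetric relations. Every formula satisfiable in the class has a model in the class with at most exponentially many states. Satisfiability is NP, PSPACE or EXPTIME complete, according to an explicit criterion. When finitely many Horn conditions and the agents' abilities are part of the input, satisfiability is in 3EXPTIME, and it is 3EXPTIME complete for twelve or more agents. Without reflexivity, or without either closure property, the logic can be undecidable. Without symmetry, the finite model property can fail.
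\end{abstract}

\section{Introduction}

In a similarity graph, each pair of states is labeled by the epistemic abilities that fail to tell the two states apart. Liang and W\'ang \cite{LW23} use these graphs to interpret individual and common knowledge, distributed knowledge (which pools the abilities of a group) and mutual knowledge (which uses the abilities that its members share, and is called field knowledge in \cite{LW24,LW26}). They assume at most symmetry and positivity, and find their logics to be PSPACE complete without common knowledge and EXPTIME complete with it. Similarity measures usually obey further laws, such as the triangle inequality of \cite{CMZ09}. Particular measures were treated for the basic language in \cite{LW22}, and the conclusion of \cite{LW23} proposes to study further conditions in the presence of group knowledge.

Such conditions make the modalities interact, so there is reason to doubt that a general answer exists. For \emph{one} relation, modal logic is decidable over every class defined by a universal Horn sentence, and its complexity is classified \cite{HS08,MOK15}. Even there the finite model property can fail, and with two relations Horn conditions give undecidable logics \cite{MOK15}. The general completeness theorem for transitive closure in \cite{KSZ20} requires one to show first that the logic admits definable filtration.

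We give a general answer under one additional assumption, which \cite{LW23} sets aside in a footnote: each state is maximally similar to itself, so that knowledge is factive. Call a nonempty class of such \emph{reflexive} similarity frames \emph{admissible} if it is closed under subframes and squares. The class need not be elementary or effectively given, and the abilities may vary between its frames. For a fixed finite set of agents we prove the following.
\begin{enumerate}
\item The logic of an admissible class determines, and is determined by, finitely many tuples of regular languages. A formula $\phi$ satisfiable in the class has a model \emph{in the class} with $2^{O(|\phi|)}$ states (Theorem~\ref{thm:corr}).
\item If common knowledge is available for every set of basic modalities, one scheme axiomatizes this logic over the logic of reflexive symmetric relations (Theorem~\ref{thm:ax}).
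\item With or without common knowledge, satisfiability over an admissible class is NP, PSPACE or EXPTIME complete, and the invariant says which (Theorem~\ref{thm:tri}).
\item If a finite ability set, the agents' abilities and finitely many Horn conditions are given with the formula, satisfiability over reflexive similarity frames is in 3EXPTIME. It is 3EXPTIME complete for twelve or more agents (Theorem~\ref{thm:uniform}).
\end{enumerate}
Proposition~\ref{prop:sharp} shows that none of the hypotheses on the class can simply be omitted. The classes studied in \cite{LW23} are not reflexive, so our results do not subsume the ones there.

Several ingredients have a history. Parikh and Krasucki \cite{PK92} used Higman's lemma \cite{Hig52} to describe the iterated knowledge of a fact by finitely many strings of knowledge and common knowledge operators. We apply their idea to frame conditions. It leads to regular grammar logics with converse, which are known to be decidable \cite{DdN05}. The main difficulty lies elsewhere: collapsing a tree model creates cycles, on which the conditions defining the class may impose new edges. Cycles in finite epistemic models have been controlled through highly acyclic groups \cite{Ott12,CO19}. We use instead a coloring lemma for trees (Lemma~\ref{lem:color}), together with maps from trees onto paths. These maps are in the spirit of the word-valued distances of \cite{JMP86}.

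Section~\ref{sec:logics} introduces the logics and their invariants and constructs the small models. Section~\ref{sec:ax} gives the axiomatization, and Section~\ref{sec:complexity} treats complexity.

\section{Syntax and Semantics}\label{sec:logics}

\subsection{Syntax}

Fix a finite nonempty set $\ag$ of agents and countably many propositional variables.

\begin{definition}[formal languages]
A \emph{view} is a symbol $a$, $d_G$ or $m_G$, where $a\in\ag$ and $\emptyset\neq G\subseteq\ag$. For a nonempty set $\Sigma$ of views and a family $\G$ of nonempty subsets of $\Sigma$, the language $\La(\Sigma,\G)$ is given by
\[
\phi ::= p\mid\neg\phi\mid(\phi\ra\phi)\mid[x]\phi\mid C_\Gamma\phi
\qquad(x\in\Sigma,\ \Gamma\in\G).
\]
We also write $K_a$, $D_G$, $M_G$ for $[a]$, $[d_G]$, $[m_G]$, and $\langle x\rangle$ for $\neg[x]\neg$. If $\G$ contains all nonempty subsets of $\Sigma$, the language is \emph{full} and is denoted by $\La^*(\Sigma)$. The set of subformulas of $\phi$ is $\Sub(\phi)$.
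\end{definition}

The eight languages of \cite{LW23}, from $\mathcal{EL}=\La(\ag,\emptyset)$ to $\mathcal{ELCDM}$, are all of this form. The language $\mathcal{ELC}=\La^*(\ag)$ is full. To make $\mathcal{ELCDM}$ full, one allows common knowledge to iterate the operators $D_G$ and $M_G$ as well. From now on $\Sigma$ is fixed unless stated otherwise.

\subsection{Semantic models}

\begin{definition}[frames]
A \emph{frame} is a tuple $F=(W,A,E,C)$, where $W\neq\emptyset$ is a set of states, $A$ is a set of abilities, $E:W\times W\to\wp(A)$ and $C:\ag\to\wp(A)$. It is a \emph{similarity frame} if $E(s,t)=E(t,s)$ (symmetry) and $E(s,t)=A$ implies $s=t$ (positivity). It is \emph{reflexive} if $E(s,s)=A$ for all $s$.

A \emph{subframe} restricts $E$ to a nonempty subset of $W$. The \emph{product} of two frames with the same $A$ and $C$ has states $W\times W'$ and assigns $E(s,t)\cap E'(s',t')$ to the pair $((s,s'),(t,t'))$. A nonempty class of reflexive similarity frames is \emph{admissible} if it is closed under isomorphic copies, subframes and squares $F\mapsto F\times F$.
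\end{definition}

An admissible class contains every finite power of each of its members, because $F^n$ embeds in $F^{2^n}$. Any nonempty union of admissible classes is admissible.

\begin{definition}[satisfaction]
Given a frame, put $\|a\|=C(a)$, $\|d_G\|=\bigcup_{a\in G}C(a)$, $\|m_G\|=\bigcap_{a\in G}C(a)$ and
\[
R_x=\{(s,t)\mid \|x\|\subseteq E(s,t)\}.
\]
A \emph{walk with label} $w=y_1\cdots y_n\in\Sigma^*$ is a sequence $s_0,\dots,s_n$ with $(s_{i-1},s_i)\in R_{y_i}$ for all $i$. We write $R_w$ for the set of the resulting pairs $(s_0,s_n)$. A \emph{model} adds a valuation to a frame. The formula $[x]\phi$ is true at $s$ if $\phi$ is true at all $R_x$-successors of $s$. The formula $C_\Gamma\phi$ is true at $s$ if $\phi$ is true at the end of every walk from $s$ with label in $\Gamma^*$. A formula is \emph{$\K$-satisfiable} if it is true at some state of a model on a frame in $\K$.
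\end{definition}

On reflexive frames this agrees with \cite{LW23}. The same clauses apply to any \emph{tolerance frame}, that is, any nonempty set with reflexive symmetric relations $(R_x)_{x\in\Sigma}$. We regard reflexive similarity frames as tolerance frames. In a product, each $R_x$ holds coordinatewise.

\begin{example}[Horn conditions]\label{ex:horn}
Fix $A$ and $C$, and write $E_\alpha(s,t)$ for $\alpha\in E(s,t)$. A \emph{Horn condition} is a universally quantified implication whose head is such an atom and whose body is a finite conjunction of such atoms. Equality is available, since $s=t$ means $A\subseteq E(s,t)$. The reflexive similarity frames satisfying any set of Horn conditions form an admissible class. So do those satisfying a triangle law
\[
E(s,t)\otimes E(t,z)\subseteq E(s,z),
\]
where $\otimes$ is any monotone operation on $\wp(A)$. Taking $\otimes$ to be $\cap$ gives the \emph{transitive} frames.
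\end{example}

\begin{example}[similarity metrics]\label{ex:metric}
For a measure $\mathit{sim}$ with values in $[0,1]$ and $\mathit{sim}(s,s)=1$, the conditions of \cite{CMZ09} say that $1-\mathit{sim}$ is a metric. More generally, let each attribute $i\in I$ carry a pseudometric $\rho_i\le1$, and let these jointly separate states. Put $A=I\times[0,1]$, and let $(i,r)\in E(s,t)$ iff $\rho_i(s,t)\le r$. An agent with margins of error $(r_i)_{i\in I}$ has the abilities $\{(i,r)\mid r\ge r_i\}$. Squares carry the maximum pseudometrics. We therefore obtain an admissible class whichever nonempty set of assignments of margins to agents we allow.
\end{example}

\subsection{Profiles}

Write $u\sqsubseteq w$ if $u$ is a \emph{subword} of $w$, that is, results from $w$ by deleting letters. Let $\sigma_k(w)$ be the set of subwords of $w$ of length at most $k$. Note that $\sigma_k(uv)$ is a monotone function of $\sigma_k(u)$ and $\sigma_k(v)$. We add an index $0$ for equality: $\Sigma_0=\Sigma\cup\{0\}$, $R_0$ is the identity, $\|0\|=A$, and $[0]\psi$ stands for $\psi$.

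\begin{definition}[profile]
The \emph{profile} of a tolerance frame is the tuple $L=(L_x)_{x\in\Sigma_0}$, where
\[
L_x=\{w\in\Sigma^*\mid R_w\subseteq R_x\}.
\]
We write $L\le L'$ if $L_x\subseteq L'_x$ for all $x\in\Sigma_0$.
\end{definition}

Each $L_x$ contains the empty word $\eps$, and contains $x$ if $x\in\Sigma$. It is closed under subwords by reflexivity and under reversal by symmetry. It is also closed under \emph{substitution}: if $uyv\in L_x$ and $w\in L_y$, then $uwv\in L_x$. The profile of a subframe is at least that of the frame. The profile of a product is the intersection of the profiles of its factors.

An \emph{item} is a language $y^?=\{\eps,y\}$ with $y\in\Sigma$, or $\Gamma^*$ with $\Gamma\subseteq\Sigma$. A \emph{pattern} is a finite, possibly empty, concatenation of items. Patterns are closed under subwords. Call $k$ a \emph{bound} for a subword-closed language if every word outside it has a subword of length at most $k$ outside it. Put
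\[
n_k=2\binom{k+|\Sigma|}{|\Sigma|}.
\]
The next lemma collects known facts (cf.\ \cite{PK92,ACBJ04}).

\begin{lemma}[patterns]\label{lem:pat}
The following hold:
\begin{enumerate}
\item For each $k$, every word $w$ belongs to a pattern $P(w)$ of fewer than $n_k$ items such that $\sigma_k(w')\subseteq\sigma_k(w)$ for all $w'\in P(w)$.
\item Every nonempty subword-closed language has a bound. If $k$ is a bound, the language is a union of patterns of fewer than $n_k$ items.
\item Every set of profiles has finitely many minimal members, and each member lies above one of them.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Write $w=u_0y_1u_1\cdots y_ru_r$, where the $y_i$ are the occurrences of letters at which $\sigma_k$ of the prefix grows. Let $\Gamma_i$ be the set of letters of $u_i$, and put $P(w)=\Gamma_0^*y_1^?\Gamma_1^*\cdots y_r^?\Gamma_r^*$. Appending a letter of $\Gamma_i$ to $u_0y_1\cdots y_iu_i$ does not change $\sigma_k$, so the inclusion follows by monotonicity. The prefixes of $y_1\cdots y_r$ have pairwise distinct values of $\sigma_k$. A word with this property has length less than $\binom{k+|\Sigma|}{|\Sigma|}$ \cite{MT17}. (Outside Section~\ref{sec:uniform}, the trivial bound on $r$ would do.)

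2. By Higman's lemma, the finite sequences over a well-quasi-order are well-quasi-ordered by embedding. So there are finitely many minimal words outside the language, which gives a bound. For any bound $k$, the language contains $P(w)$ whenever it contains $w$.

3. Deleting an item can only shrink a pattern, so patterns are well-quasi-ordered by inclusion. By a second use of Higman's lemma, so are their finite unions. Hence so are $\Sigma_0$-indexed tuples of these.
\end{proof}

\begin{definition}[basis]
The \emph{basis} of an admissible class is the set of minimal profiles of its frames.
\end{definition}

By Lemma~\ref{lem:pat}, the basis is a finite set of tuples of regular languages. These languages can be expressed in $\La^*(\Sigma)$. For a pattern $P$, let $[P]$ be the string of operators obtained by replacing $y^?$ with $[y]$ and $\Gamma^*$ with $C_\Gamma$, omitting $\emptyset^*$. Write $L_x$ as a finite union of patterns $P$, and let $[L_x]\psi$ be the conjunction of the formulas $[P]\psi$. On a tolerance frame, it says that $\psi$ holds at the end of every walk with label in $L_x$. Define
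\[
\theta_L(\psi)=C_\Sigma\bigwedge_{x\in\Sigma_0}\big([x]\psi\ra[L_x]\psi\big),
\qquad
\Theta_L(\phi)=\bigwedge_{\psi\in\Sub(\phi)}\theta_L(\psi).
\]
Both formulas are valid on every tolerance frame with profile at least $L$.

\subsection{Semantic correspondence}

We now show that the basis determines the logic. A \emph{tree} is rooted, may be infinite, and has its edges labeled by letters of $\Sigma$. Let $\ell(s,t)$ be the label of the simple path from $s$ to $t$. It is a subword of the label of every walk from $s$ to $t$ along tree edges. We write $s\le z$ if $z$ is $s$ or an ancestor of $s$.

\begin{lemma}[coloring]\label{lem:color}
For each $k$ there is a number $d$ such that every tree has a coloring $c$ of its nodes by $d$ colors with the following property. If $c(s)=c(s')$ and $c(t)=c(t')$, then $\sigma_k(\ell(s,t))$ and $\sigma_k(\ell(s',t'))$ are comparable under inclusion.
\end{lemma}
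\begin{proof}
For a pattern $P$, let $s^P$ be the greatest $z\ge s$ with $\ell(s,z)\in P$. Since patterns are closed under subwords, $s^{PQ}=(s^P)^Q$. Call a pattern \emph{short} if it has at most $n_k$ items, and let $q$ be the number of short patterns. The \emph{landmarks} of $s$ form the set $\Lm(s)=\{s^P\mid P\text{ short}\}$, which contains $s$. We have:
\begin{equation}\label{eq:lm}
\text{if $z,z'\in\Lm(s)$ and $z\le z'$, then $z'\in\Lm(z)$.}
\end{equation}
Indeed, let $z'=s^{e_1\cdots e_m}$ for items $e_1,\dots,e_m$, and put $s_i=s^{e_1\cdots e_i}$. If $z=s_i$, then $z'=z^{e_{i+1}\cdots e_m}$. Otherwise $s_{i-1}<z<s_i$ for some $i$. Then $e_i$ has the form $\Gamma^*$, so $z^{e_i}=s_i$ and $z'=z^{e_i\cdots e_m}$.

Working down from the root, choose $\gamma(s)\in\{0,\dots,q^2\}$ different from $\gamma(z')$ whenever $z'\neq s$ is a landmark of a landmark of $s$. By \eqref{eq:lm}, $\gamma$ is injective on each set $\Lm(s)$. Let $c(s)$ record the value $\gamma(s^P)$ for each short $P$, and the pairs of short patterns $P,P'$ with $s^P\le s^{P'}$. The number of colors is bounded in terms of $k$ and $\Sigma$.

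\smallskip\noindent
\emph{Claim 1. For all $s,t$ there are short $P,Q$ such that $s^P=t^Q$, and such that $(s')^P=(t')^Q$ implies $\sigma_k(\ell(s',t'))\subseteq\sigma_k(\ell(s,t))$ for all $s',t'$.}

Let $z$ be the least common ancestor of $s$ and $t$, and put $u=\ell(s,z)$ and $v=\ell(t,z)$. Then $\ell(s,t)=u\bar v$, where the bar denotes reversal. Let $P$ be the shortest initial part of $P(u)$ that contains $u$. There is a set $\Gamma$ with
\[
s^P=z^{\Gamma^*}\quad\text{and}\quad P\Gamma^*=P\text{ as languages}.
\]
If $P$ has no items, take $\Gamma=\emptyset$. Otherwise $P=P_0e$ with $s^{P_0}<z\le s^P$. If $e=y^?$, then $s^P=z$, and we take $\Gamma=\emptyset$. In the remaining case take $\Gamma$ with $e=\Gamma^*$.

Choose $Q$ in the same way for $t$ and $v$. Both $s^P$ and $t^Q$ are at least $z$, and by symmetry we may assume $t^Q\le s^P$. Then $t^{Q\Gamma^*}=z^{\Gamma^*}=s^P$, and $Q\Gamma^*$ is short. Suppose that $(s')^P=(t')^{Q\Gamma^*}$. Then some walk from $s'$ to $t'$ has label $u'\overline{v'}$ with $u'\in P\Gamma^*=P$ and $v'\in Q$. Hence
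\[
\sigma_k(\ell(s',t'))\subseteq\sigma_k(u'\overline{v'})\subseteq\sigma_k(u\bar v).
\]
So $P$ and $Q\Gamma^*$ are as required.

\smallskip\noindent
\emph{Claim 2. Let $c(s)=c(s')$ and $c(t)=c(t')$. If $s^P=t^Q$ and $(s')^{P'}=(t')^{Q'}$ for short $P,Q,P',Q'$, then $s^{P'}=t^{Q'}$ or $(s')^P=(t')^Q$.}

Put $z=s^P=t^Q$. The hypotheses give $\gamma(s^{P'})=\gamma(t^{Q'})$. If $s^{P'}$ and $t^{Q'}$ are both at least $z$, then both lie in $\Lm(z)$ by \eqref{eq:lm}, so they are equal. If both are at most $z$, the recorded order gives $(s')^{P'}\le(s')^P$ and $(t')^{Q'}\le(t')^Q$. The same argument, applied to $s',t'$, then yields $(s')^P=(t')^Q$. Otherwise we have, say, $t^{Q'}<z<s^{P'}$. By \eqref{eq:lm}, $s^{P'}$ is then a landmark of a landmark of $t^{Q'}$, contrary to the choice of $\gamma$.

\smallskip
Apply Claim 1 to $(s,t)$ and to $(s',t')$. Each alternative in Claim 2 gives one of the two inclusions.
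\end{proof}

Call a formula \emph{$F$-realizable} if it is satisfiable on a subframe of a finite power of $F$. This notion does not depend on $\Sigma$.

\begin{lemma}[realization]\label{lem:real}
Let $F$ be a reflexive similarity frame with profile $L$. There is a constant $c_F$ such that the following are equivalent for all $\phi\in\La^*(\Sigma)$:
\begin{enumerate}
\item[(a)] $\phi$ is $F$-realizable;
\item[(b)] $\phi$ is satisfiable on a tolerance frame with profile at least $L$;
\item[(c)] $\phi\wedge\Theta_L(\phi)$ is satisfiable on a tolerance frame;
\item[(d)] $\phi$ is satisfiable on a subframe, with at most $2^{c_F|\phi|}$ states, of a finite power of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c) follow from the remarks above. Assume that $\phi\wedge\Theta_L(\phi)$ is true at some state of a model on a tolerance frame. Let $T$ be the tree of finite labeled walks from that state, and let $\pi(s)$ be the last state of the walk $s$. By symmetry, $(\pi(s),\pi(t))\in R_{\ell(s,t)}$. Let $k$ be a bound for all $L_x$, and color $T$ with $d$ colors by Lemma~\ref{lem:color}.

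\emph{Separating maps.} Fix $x\in\Sigma_0$, $\psi\in\Sub(\phi)$ and colors $i,j$ such that both sets
\[
X=\{s\mid c(s)=i,\ \pi(s)\models[x]\psi\},\qquad
Y=\{t\mid c(t)=j,\ \pi(t)\not\models\psi\}
\]
are nonempty. Because of $\theta_L(\psi)$, we have $\ell(s,t)\notin L_x$ for all $(s,t)\in X\times Y$. The sets $\sigma_k(\ell(s,t))$ for these pairs form a finite chain, and its least member contains a word outside $L_x$. So a \emph{single} word $w=y_1\cdots y_m\notin L_x$, with $m\le k$, is a subword of $\ell(s,t)$ for all $(s,t)\in X\times Y$.

Since $w\notin L_x$, there is a walk $b_0,\dots,b_m$ in $F$ with label $w$ and $(b_0,b_m)\notin R_x$. For $z\in T$ put
\[
\iota(z)=\max\{l\le m\mid y_1\cdots y_l\sqsubseteq\ell(s,z)\text{ for all }s\in X\},
\qquad g(z)=b_{\iota(z)}.
\]
Then $g$ takes the value $b_0$ on $X$ and $b_m$ on $Y$.

Moreover, $g$ maps every edge $zz'$ labeled $y$ into $R_y$. If $\iota(z)=\iota(z')$, this is reflexivity. Suppose that $\iota(z)<\iota(z')$, and choose $s\in X$ with $y_1\cdots y_{\iota(z)+1}\not\sqsubseteq\ell(s,z)$. From
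\[
y_1\cdots y_{\iota(z')}\sqsubseteq\ell(s,z')\sqsubseteq\ell(s,z)\,y
\]
we get $\iota(z')=\iota(z)+1$ and $y_{\iota(z')}=y$. Hence $g(z)$ and $g(z')$ are related by $R_y$, in both directions.

\emph{The small model.} Let $g_1,\dots,g_n$ be the maps so obtained, together with one constant map. Then $n\le1+|\Sigma_0|\,d^2|\phi|$. The map $f=(g_1,\dots,g_n):T\to F^n$ has at most $(k+1)^n$ values and sends edges labeled $y$ into $R_y$. By construction, for all $x\in\Sigma_0$ and $\psi\in\Sub(\phi)$,
\begin{equation}\label{eq:sep}
\pi(s)\models[x]\psi\ \text{ and }\ (f(s),f(t))\in R_x
\quad\text{imply}\quad\pi(t)\models\psi.
\end{equation}
On the subframe $f(T)$, let a variable $p$ of $\phi$ be true at $f(s)$ iff it is true at $\pi(s)$. This is well defined by \eqref{eq:sep} with $x=0$.

We show by induction that $f(s)\models\chi$ iff $\pi(s)\models\chi$, for $\chi\in\Sub(\phi)$. The Boolean cases are immediate. If $[x]\psi$ or $C_\Gamma\psi$ fails at $\pi(s)$, a witnessing walk lifts to a path from $s$ in $T$, and its image under $f$ is a witness at $f(s)$. If $[x]\psi$ holds at $\pi(s)$, it holds at $f(s)$ by \eqref{eq:sep}. Finally, $C_\Gamma\psi$ implies both $\psi$ and $[x]C_\Gamma\psi$ for $x\in\Gamma$. So if $\pi(s)\models C_\Gamma\psi$, repeated use of \eqref{eq:sep} for the subformula $C_\Gamma\psi$ gives $\pi(t)\models\psi$ whenever $f(t)$ is reached from $f(s)$ by a walk with label in $\Gamma^*$. This completes the induction, and $\phi$ holds at the image of the root.
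\end{proof}

\begin{lemma}[separation of profiles]\label{lem:delta}
Let $F$ be a reflexive similarity frame with profile $L$, and let $L^1,\dots,L^m$ be profiles with $L^j\not\le L$ for all $j$. There is a formula $\delta\in\La(\Sigma,\emptyset)$ such that:
\begin{enumerate}
\item $\delta$ is unsatisfiable on every tolerance frame whose profile is at least some $L^j$;
\item if $\phi$ is $F$-realizable and shares no variable with $\delta$, then $\phi\wedge\delta$ is $F$-realizable.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $j$ choose $x$ and $y_1\cdots y_l\in L^j_x\setminus L_x$, and let $\delta_j=[x]p_j\wedge\neg[y_1]\cdots[y_l]p_j$, with distinct variables $p_j$. The conjunction $\delta$ of these formulas satisfies the first clause. Each $\delta_j$ is satisfiable on $F$. By reflexivity, the projections of a product are bounded morphisms. So formulas with disjoint variables that are satisfiable on the respective factors are jointly satisfiable on the product. This gives the second clause.
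\end{proof}

\begin{theorem}[correspondence and small models]\label{thm:corr}
Let $\K$ be an admissible class with basis $\{L^1,\dots,L^r\}$, and let $\phi$ range over a language $\La(\Sigma,\G)$.
\begin{enumerate}
\item $\phi$ is $\K$-satisfiable iff $\phi\wedge\bigvee_i\Theta_{L^i}(\phi)$ is satisfiable on a tolerance frame.
\item There is a constant $c_\K$ such that every $\K$-satisfiable $\phi$ is satisfiable on a frame in $\K$ with at most $2^{c_\K|\phi|}$ states.
\item Two admissible classes validate the same formulas of $\La(\Sigma,\G)$ iff they have the same basis. In particular, admissible classes have only countably many logics.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $F_i\in\K$ with profile $L^i$. Every frame in $\K$ has profile at least some $L^i$, and $\K$ contains the subframes of the finite powers of each $F_i$. By Lemma~\ref{lem:real}, $\phi$ is therefore $\K$-satisfiable iff it is $F_i$-realizable for some $i$. The same lemma now gives clauses 1 and 2, and shows that the basis determines the logic.

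Conversely, suppose that two admissible classes have the same logic. By Lemma~\ref{lem:delta}, each member of either basis lies above a member of the other. Both bases are antichains, so they are equal.
\end{proof}

\section{Axiomatization}\label{sec:ax}

\subsection{The axiomatic systems}

In this section the language is the full language $\La^*(\Sigma)$. The base system $\TB$ has all propositional tautologies, modus ponens, necessitation for each $[x]$, and the following:
\[
\begin{array}{ll}
\text{(K)}&[x](\phi\ra\psi)\ra([x]\phi\ra[x]\psi)\\
\text{(T)}&[x]\phi\ra\phi\\
\text{(B)}&\phi\ra[x]\langle x\rangle\phi\\
\text{(C1)}&C_\Gamma\phi\ra\bigwedge_{x\in\Gamma}[x](\phi\wedge C_\Gamma\phi)\\
\text{(C2)}&\text{from }\phi\ra\bigwedge_{x\in\Gamma}[x](\phi\wedge\psi)\text{ infer }\phi\ra C_\Gamma\psi.
\end{array}
\]
For an admissible class $\K$ with basis $\{L^1,\dots,L^r\}$, the system $\TB(\K)$ adds the single scheme
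\[
\theta_{L^1}(\psi_1)\vee\dots\vee\theta_{L^r}(\psi_r).\tag{A$_\K$}
\]
No separate axioms for distributed or mutual knowledge are needed, since the profiles record their interaction.

\subsection{Completeness}

\begin{lemma}[completeness of the base system]\label{lem:base}
$\TB$ proves every formula that is valid on all tolerance frames.
\end{lemma}
\begin{proof}
This is the argument of Kozen and Parikh \cite{KP81}. Let $\phi$ be consistent. Take as states the consistent conjunctions that contain either $\psi$ or $\neg\psi$ for each $\psi\in\Sub(\phi)$, with the evident valuation. Let $(\alpha,\beta)\in R_x$ iff $\alpha\wedge\langle x\rangle\beta$ is consistent. This relation is reflexive by (T) and symmetric by (B), and
\[
\vdash\alpha\ra[x]\textstyle\bigvee\{\beta\mid(\alpha,\beta)\in R_x\}.
\]
By induction on $\chi\in\Sub(\phi)$, we have $\alpha\models\chi$ iff $\vdash\alpha\ra\chi$. The case $[x]\psi$ follows from the definition of $R_x$ and the displayed theorem. If $\vdash\alpha\ra C_\Gamma\psi$, then by (C1) and (T) every state reachable from $\alpha$ through $\Gamma$ implies $C_\Gamma\psi$ and $\psi$. Conversely, if all these states imply $\psi$, their disjunction $\eta$ satisfies $\vdash\eta\ra[x](\eta\wedge\psi)$ for $x\in\Gamma$. Then $\vdash\alpha\ra C_\Gamma\psi$ by (C2). Thus $\phi$ is satisfiable.
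\end{proof}

\begin{theorem}[soundness and completeness]\label{thm:ax}
For every admissible class $\K$, the theorems of $\TB(\K)$ are exactly the $\La^*(\Sigma)$-formulas valid on $\K$.
\end{theorem}
\begin{proof}
The base system is sound on tolerance frames. Each frame in $\K$ has profile at least some $L^i$, and so validates the $i$-th disjunct of (A$_\K$).

Let $\phi$ be valid on $\K$. By Theorem~\ref{thm:corr} and Lemma~\ref{lem:base}, $\TB$ proves $\bigvee_i\Theta_{L^i}(\neg\phi)\ra\phi$. By distributivity, the antecedent is equivalent to the conjunction of the instances of (A$_\K$) with $\psi_1,\dots,\psi_r\in\Sub(\neg\phi)$. Hence $\phi$ is a theorem.
\end{proof}

In particular, the $\mathcal{ELC}$-logic of every admissible class is finitely axiomatizable. Common knowledge cannot be dispensed with here.

\begin{example}
Let $\ag=\{a,b\}$, and let $\K$ consist of the reflexive similarity frames in which $R_a$ contains the transitive closure of $R_b$. This class is admissible. Every tolerance frame for $a,b$ comes from a reflexive similarity frame: give each agent one private ability, and add a third ability that distinguishes all states. By Sahlqvist's theorem \cite{BdRV01}, the $\mathcal{EL}$-logic of $\K$ is thus the normal modal logic with (T), (B) and $K_ap\ra K_b^np$ for all $n$. On $\mathbb Z$, let $R_b$ and $R_a$ relate numbers at distance at most $1$ and $n$, respectively. This frame validates the first $n$ of these axioms and refutes the next. So the logic is not finitely axiomatizable as a normal modal logic.
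\end{example}

\section{Computational Complexity}\label{sec:complexity}

Satisfiability of $\La^*(\Sigma)$-formulas on tolerance frames is in EXPTIME. Indeed, reading $x$ as the program $x\cup x^-\cup\top?$ embeds it in propositional dynamic logic with converse, which is in EXPTIME \cite{Var85}. By Theorem~\ref{thm:corr}, the same upper bound holds for every fixed admissible class. We first determine the exact complexity for a fixed class, and then let the conditions vary.

\subsection{The satisfiability problem for a fixed class}

Fix a language $\La(\Sigma,\G)$.

\begin{definition}[rank]
Given a profile $L$, call a view $x$ \emph{transitive} if $xx\in L_x$, and write $y\preceq x$ if $y\in L_x$. A set of views is \emph{nested} if its members are transitive and pairwise comparable under the preorder $\preceq$. The \emph{rank} of $L$ is
\begin{itemize}
\item $1$, if $\Sigma$ is nested;
\item $3$, if some non-nested $\Gamma$ belongs to $\G$ or satisfies $\Gamma^*\subseteq L_x$ for some $x\in\Sigma$;
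\item $2$, otherwise.
\end{itemize}
\end{definition}

If $x$ is transitive, then $\{y\mid y\preceq x\}^*\subseteq L_x$ by substitution. In the next two lemmas, $F$ is a reflexive similarity frame with profile $L$.

\begin{lemma}[upper bounds]\label{lem:upper}
$F$-realizability is in NP if $L$ has rank $1$, and in PSPACE if $L$ has rank $2$.
\end{lemma}
\begin{proof}
Each $\Gamma\in\G$ is nested, so we may replace $C_\Gamma$ by $[y]$ for a greatest $y\in\Gamma$. A view in $L_0$ denotes the identity, so we may erase its operator and remove it from $\Sigma$. If no view remains, the problem is propositional. We may thus assume that the input $\phi$ has no common knowledge operators and that $L_0=\{\eps\}$.

For a tree $T$, let $T^L$ be the tolerance frame on $T$ with $R_x=\{(s,t)\mid\ell(s,t)\in L_x\}$. Its profile is at least $L$, by closure under substitution and subwords. Call $T$ \emph{reduced} if no downward path has consecutive labels $y,x$ with $x$ transitive and $y\preceq x$.

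We claim that $\phi$ is $F$-realizable iff it is satisfiable at the root of $T^L$ for some reduced $T$. One direction is Lemma~\ref{lem:real}. For the other, take a model of $\phi$ with profile at least $L$. Unravel it as in that lemma, keeping only the walks without such consecutive labels. The map $\pi$ from $T^L$ to the model preserves the relations. To see that it is a bounded morphism, let $(\pi(s),b)\in R_x$. If $x$ is not transitive, extend $s$ by an $x$-step to $b$. Otherwise put $\Gamma=\{y\mid y\preceq x\}$ and $z=s^{\Gamma^*}$. Then $(\pi(z),b)\in R_x$, and $z$ may be extended by an $x$-step to $b$. The resulting node $t$ satisfies $\ell(s,t)\in\Gamma^*\subseteq L_x$. This proves the claim.

In a reduced tree, the labels of a downward path within a nested set decrease strictly. So a simple path with labels in a nested set has length at most $2|\Sigma|$. For every item $\Gamma^*$ of a pattern contained in $L_x$, the set $\Gamma$ is nested. Hence there is a constant $\kappa$ such that $R_x$-related nodes of any reduced tree are at distance at most $\kappa$. We may therefore cut the tree at depth $\kappa|\phi|$.

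Let $\lambda(s)$ be the set of pairs $(w,\psi)$, with $|w|\le\kappa$ and $\psi\in\Sub(\phi)$, such that $\psi$ holds at the end of every walk from $s$ along tree edges with label $w$. On a reduced tree, induction on $\psi$ and then on $w$ shows that $\lambda$ is characterized by these local conditions:
\begin{itemize}
\item the pairs $(\eps,\psi)$ respect the valuation and the Boolean connectives;
\item $(\eps,[x]\psi)\in\lambda(s)$ iff $(w,\psi)\in\lambda(s)$ for all $w\in L_x$ with $|w|\le\kappa$;
\item $(yw,\psi)\in\lambda(s)$ iff $(w,\psi)\in\lambda(t)$ for all $t$ joined to $s$ by an edge labeled $y$.
\end{itemize}
There are $O(|\phi|)$ pairs. The conditions survive if each node keeps only one witnessing child for each missing pair that needs one. So it suffices to guess a reduced tree, with a labeling $\lambda$, of depth and branching $O(|\phi|)$. Depth-first search does this in nondeterministic polynomial space, which equals PSPACE. In rank $1$, reduced trees have depth at most $|\Sigma|$, so the whole tree has polynomial size.
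\end{proof}

\begin{lemma}[lower bounds]\label{lem:lower}
$F$-realizability is PSPACE hard if $L$ has rank at least $2$, and EXPTIME hard if $L$ has rank $3$.
\end{lemma}
\begin{proof}
For ordinary unimodal logic, satisfiability of a formula $\eta$ is PSPACE hard \cite{Lad77}. It is EXPTIME hard to decide whether some model makes $\eta$ true somewhere and $\chi$ true everywhere \cite{Spa93}. We encode these problems by alternating two views, much as in \cite{HM92}.

Let $\Gamma$ be a non-nested set, chosen to witness the rank if this is $3$. It contains a set $\Delta=\{y_0,y_1\}$ such that either (i) $y_0=y_1$ is not transitive, or (ii) $y_0,y_1$ are transitive and incomparable. Over the alphabet $\Delta$, the profile of $F$ has $L_0=\{\eps\}$, and $L_{y_i}$ is $y_i^?$ in case (i) and $y_i^*$ in case (ii). By Lemma~\ref{lem:real}, an $\La^*(\Delta)$-formula is $F$-realizable as soon as it is satisfiable on a tolerance frame in case (i), or on a frame with two equivalence relations in case (ii).

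Take fresh variables $q_i$ for $i\in\mathbb Z_4$, and read the index of $y_i$ modulo $2$. Let the translations $\psi\mapsto\psi^i$ fix variables, commute with the Boolean connectives, and satisfy
\[
(\Box\psi)^i=[y_i](q_{i+1}\ra\psi^{i+1}).
\]
Any model yields a unimodal model on the pairs $(s,i)$ with $s\models q_i$, in which $(s,i)$ sees $(t,i+1)$ iff $(s,t)\in R_{y_i}$. There, $\psi$ holds at $(s,i)$ iff $\psi^i$ holds at $s$.

Conversely, take a unimodal tree model, and let $q_i$ hold at the depths congruent to $i$ modulo $4$. In case (i), let $R_{y_0}$ relate equal or adjacent nodes. In case (ii), let each node of depth congruent to $i$ modulo $2$ form an $R_{y_i}$-class with its children, the root being alone in its $R_{y_1}$-class. At a node satisfying $q_i$, the formula $\psi^i$ then has the original truth value of $\psi$. Hence $\eta$ is satisfiable iff $q_0\wedge\eta^0$ is $F$-realizable.

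In rank $3$, the language has an operator $O$, either $C_\Gamma$ or some $[x]$, that reaches the ends of all walks with label in $\Delta^*$. Put $\chi'=\bigwedge_i(q_i\ra\chi^i)$. If $q_0\wedge\eta^0\wedge O\chi'$ is realized at $s$, the unimodal model generated by $(s,0)$ makes $\eta$ true somewhere and $\chi$ true everywhere. Conversely, such a unimodal model shows that $q_0\wedge\eta^0\wedge C_\Delta\chi'$ is realized at some state $s$. Pass to the subframe of states reachable from $s$ through $\Delta$. There $\chi'$ holds everywhere, so $q_0\wedge\eta^0\wedge O\chi'$ holds at $s$.
\end{proof}

\begin{theorem}[trichotomy]\label{thm:tri}
Let $\K$ be an admissible class. Then $\K$-satisfiability for $\La(\Sigma,\G)$ is NP complete, PSPACE complete or EXPTIME complete, according as the largest rank in the basis of $\K$ is $1$, $2$ or $3$.
\end{theorem}
\begin{proof}
With $F_1,\dots,F_r$ as in the proof of Theorem~\ref{thm:corr}, $\K$-satisfiability is the union of the $F_i$-realizability problems. This gives the upper bounds. Conversely, apply Lemma~\ref{lem:delta} to $F_i$ and the other members of the basis. After renaming variables, $\phi$ is $F_i$-realizable iff $\phi\wedge\delta$ is $\K$-satisfiable. So the lower bounds of Lemma~\ref{lem:lower} transfer to $\K$. NP hardness is inherited from propositional logic.
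\end{proof}

\begin{example}
Under further conditions, common knowledge no longer marks the boundary between PSPACE and EXPTIME. Transitive frames satisfy $\{a,b\}^*\subseteq L_{m_{\{a,b\}}}$, while $a$ and $b$ can be incomparable. Over reflexive transitive similarity frames, $\mathcal{ELM}$ is therefore EXPTIME complete for two agents. In Example~\ref{ex:metric}, two agents with margins $(1,0,0)$ and $(0,1,0)$ also make $\mathcal{ELM}$ EXPTIME complete. Margins $(\frac12,0,0)$ and $(0,\frac12,0)$ make it PSPACE complete.
\end{example}

\subsection{The satisfiability problem with conditions in the input}\label{sec:uniform}

The input of the \emph{uniform problem} consists of a finite set $A$, a function $C:\ag\to\wp(A)$, a finite set $\Phi$ of Horn conditions as in Example~\ref{ex:horn}, and a formula $\phi$. Let $\K_\Phi$ be the class of reflexive similarity frames with these $A$ and $C$ that satisfy $\Phi$. The question is whether $\phi$ is $\K_\Phi$-satisfiable. The agents and the language remain fixed.

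Without changing $\K_\Phi$, add to $\Phi$ the congruence conditions
\[
\textstyle\bigwedge_{\beta\in A}E_\beta(s,t)\wedge E_\alpha(t,z)\ra E_\alpha(s,z)\qquad(\alpha\in A),
\]
and then add a copy of each condition with the arguments of its head exchanged. Regard the body of a condition as an undirected graph on its variables, with edges labeled by abilities. If the head is $E_\alpha(s,t)$, a \emph{route} of the condition is the sequence of labels of a simple path from $s$ to $t$ in this graph.

For languages $J_\beta$ and a sequence $p=\beta_1\cdots\beta_m$, write $J_p=J_{\beta_1}\cdots J_{\beta_m}$. Define
\[
J^{0}_\alpha=\{\eps\}\cup\{x\in\Sigma\mid\alpha\in\|x\|\},\qquad
J^{e+1}_\alpha=J^{e}_\alpha\cup\bigcup_{\rho}\bigcap_{p}J^{e}_p,\qquad
J_\alpha=\bigcup_{e\in\mathbb N} J^{e}_\alpha.
\]
Here $\rho$ ranges over the conditions whose head has ability $\alpha$, and $p$ over the routes of $\rho$. An empty intersection is $\Sigma^*$. This is a conjunctive grammar in the sense of \cite{Okh01}. Each $J^e_\alpha$ is closed under subwords and reversal. For $w=y_1\cdots y_n$, we write $w[i,j]=y_{i+1}\cdots y_j$.

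\begin{lemma}[the basis of a Horn class]\label{lem:grammar}
The basis of $\K_\Phi$ is $\{L\}$, where $L_x=\bigcap_{\alpha\in\|x\|}J_\alpha$.
\end{lemma}
\begin{proof}
Since $\K_\Phi$ is closed under binary products, its basis has one member, the intersection of all its profiles. Let $I_\alpha$ be the set of words $w$ such that $R_w\subseteq E_\alpha$ throughout $\K_\Phi$. It suffices to prove $I_\alpha=J_\alpha$.

Let $w\in I_\alpha$. On a path labeled $w$, let $E_\beta(s,t)$ hold iff $\ell(s,t)\in J_\beta$. This structure is reflexive and symmetric. If it satisfies the body of a condition with head $E_\beta(s,t)$, each route $p$ gives a walk from $s$ to $t$ with label in $J_p$. So $\ell(s,t)\in J_p$ for all routes, and the head holds. By the congruence conditions, identifying the states with $E(s,t)=A$ preserves $E$ and yields a frame in $\K_\Phi$. The path becomes a walk with label $w$ in this frame. Its ends are therefore related by $E_\alpha$, that is, $w\in J_\alpha$.

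Conversely, $J^0_\alpha\subseteq I_\alpha$, so it suffices to show $\bigcap_pI_p\subseteq I_\alpha$ for each condition with head $E_\alpha(s,t)$. Let $b_0,\dots,b_n$ be a walk with label $w\in\bigcap_pI_p$ in a frame of $\K_\Phi$. For each variable $z$, let $\iota(z)$ be the largest $i\le n$ such that $w[0,i]\in I_p$ for all labels $p$ of simple paths from $s$ to $z$ in the body. Allowing non-simple paths makes no difference, as every $I_\beta$ contains $\eps$. We have $\iota(s)=0$ and $\iota(t)=n$.

Consider an edge $zz'$ of the body with label $\beta$ and $\iota(z)<\iota(z')$. Choose a path from $s$ to $z$ with label $p$ such that $w[0,\iota(z)+1]\notin I_p$. Since $w[0,\iota(z')]\in I_pI_\beta$, closure under subwords gives $w[\iota(z),\iota(z')]\in I_\beta$. Together with reflexivity, this shows that the assignment $z\mapsto b_{\iota(z)}$ satisfies the body. Hence $E_\alpha(b_0,b_n)$.
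\end{proof}

\begin{lemma}[exponential bound]\label{lem:bound}
Let $b$ be the total number of atoms in the bodies of $\Phi$. Then $(b+2)^{|A|}$ is a bound for every $J_\alpha$, and hence for every $L_x$.
\end{lemma}
\begin{proof}
Put $Z(w)=\{\alpha\mid w\notin J_\alpha\}$. This set is monotone in $w$ under $\sqsubseteq$. We show by induction on $|Z(w)|$ that $w$ has a subword of length at most $(b+2)^{|Z(w)|}$ with the same set $Z=Z(w)$. We may assume that $n=|w|\ge2$ and that every proper subword of $w$ has a strictly smaller set.

For each condition whose head has its ability in $Z$, choose a route $p=\beta_1\cdots\beta_m$ with $w\notin J_p$. Put $i_0=0$, and let $i_l$ be maximal with $w[i_{l-1},i_l]\in J_{\beta_l}$. Then $i_m<n$, and the \emph{block} $w[i_{l-1},i_l+1]$ lies outside $J_{\beta_l}$. There are at most $b$ blocks altogether. In each block shorter than $w$, use the induction hypothesis to mark at most $(b+2)^{|Z|-1}$ positions that spell a word outside $J_{\beta_l}$. Also mark positions $1$ and $n$. The marked subword $w'$ has length at most $(b+2)^{|Z|}$.

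Suppose that $Z(w')\neq Z$. As $|w'|\ge2$, there is a stage $e$ such that $w'\notin J^e_\beta$ for all $\beta\in Z$, but $w'\in J^{e+1}_\alpha$ for some $\alpha\in Z$. For one of the chosen routes we then have $w'=w_1\cdots w_m$ with $w_l\in J^e_{\beta_l}$. The marked part of its $l$-th block lies outside $J^e_{\beta_l}$. For a block shorter than $w$, this holds by the marking. If the block is all of $w$, it holds because $\beta_l\in Z$.

By induction on $l$, the word $w_1\cdots w_l$ uses only positions up to $i_l$, since otherwise $w_l$ would contain the whole marked part of the $l$-th block. So position $n$ is not used, a contradiction.
\end{proof}

The next proof uses intersections of relations to compare addresses, an idea known from dynamic logic with intersection \cite{LL05}. Here the addresses have exponential length, and all relations must be reflexive and symmetric.

\begin{lemma}[hardness]\label{lem:hard}
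With twelve agents, the uniform problem for $\mathcal{EL}$ is 3EXPTIME hard.
\end{lemma}
\begin{proof}
\emph{The source problem.} We are given a finite set of tiles, binary relations $\mathsf H,\mathsf V_1,\mathsf V_2$ on it, and an initial word of $n\ge1$ tiles. Put $N=2^n$. A \emph{solution} assigns a row of $2^N$ tiles to each node of the infinite binary tree. Consecutive tiles of a row must be related by $\mathsf H$, each row must be related positionwise by $\mathsf V_d$ to the row of its $d$-th child, and the root row must begin with the initial word.

Solvability is 3EXPTIME hard, because 3EXPTIME equals alternating doubly exponential space \cite{CKS81}. In the usual encoding, rows describe the configurations of a machine that always halts. A universal configuration has its two successors as children, and an existential one has a chosen successor twice. Accepting configurations repeat, and rejecting ones are excluded.

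\emph{The conditions.} Six agents are \emph{digits}: the two bits and the four pairs of bits. The others are $h,v,x_1,x_2,x_3,o$. Let $\Delta$ be the set of digits and $S=\{h,v\}^*$. For $i<n$ and a nonempty symmetric relation $r$ on $\Delta$, define
\begin{align*}
B_0&=\textstyle\bigcup_{y\in\Delta}Sy^?S,
& B_{i+1}&=B_iB_i,\\
\All^r_0=\Some^r_0&=\textstyle\bigcup_{(y,y')\in r}Sy^?B_0\cdots B_{n-1}(y')^?S,\\
\All^r_{i+1}&=\All^r_iB_i\cap B_i\All^r_i,
& \Some^r_{i+1}&=\Some^r_iB_i\cup B_i\Some^r_i.
\end{align*}
Thus $B_i$ consists of the words over $\Delta\cup\{h,v\}$ with at most $2^i$ digits, and words in $\All^r_i$ or $\Some^r_i$ have at most $N+2^i$ digits. Consider a word over this alphabet with exactly that many digits $y_1,\dots,y_{N+2^i}$. It lies in $\All^r_i$ iff $(y_j,y_{j+N})\in r$ for all $j\le2^i$, and in $\Some^r_i$ iff this holds for some $j\le2^i$. This follows by induction, since each factor must then contain its maximal number of digits.

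Let $r_1$, $r_2$ and $r_3$ relate a pair $(\beta_1,\beta_2)$ and a bit $\beta$, in either order, when $\beta_1\neq\beta$, $\beta_2\neq\beta$ and $\beta_1=\beta$, respectively. Put
\begin{gather*}
X_1=\Some^{r_1}_n\cap\Delta^*,\qquad
X_2=\Some^{r_2}_n\cap\Delta^*h^?\Delta^*,\\
X_3=\All^{r_3}_n\cap(\Delta\cup\{h\})^*v^?(\Delta\cup\{h\})^*.
\end{gather*}
As abilities take names for $\{\eps\}$, for the items used above, and for the $O(n)$ languages defined for $r_1,r_2,r_3$. All these languages are closed under subwords and reversal. For each defining equation, let $\Phi$ say that the relation described by the right side is contained in the one named on the left, reading concatenation as composition. For each item $\Gamma^*$, let $\Phi$ say that its relation is transitive and contains those of $y^?$ for $y\in\Gamma$. These are Horn conditions of polynomial total size. Put $C(y)=\{y^?\}$ for $y\in\Delta\cup\{h,v\}$, $C(x_l)=\{X_l\}$ and $C(o)=\emptyset$. Then $K_o$ is the universal modality, and we have two facts.
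\begin{enumerate}
\item[(a)] In a frame of $\K_\Phi$, the ends of a walk with label in $X_l$ are related by $R_{x_l}$. This follows by induction along the definitions.
\item[(b)] Every tree labeled by $\Delta\cup\{h,v\}$, with $E(s,t)=\{X\mid\ell(s,t)\in X\}$, is a frame of $\K_\Phi$. The conditions hold by closure under subwords, and the ability $\{\eps\}$ ensures positivity.
\end{enumerate}

\emph{The formula.} A \emph{scaffold} is a tree of the following shape. It consists of rows, each a downward $h$-path of \emph{cells}, and its root is the first cell of a row. The first cell of each row has two $v$-children, which begin rows of directions $1$ and $2$. Each cell $c$ has two pendant paths of $N$ edges. Its \emph{in-arm}, read from the tip to the cell, is labeled by pairs of bits whose two tracks spell numbers $\mu(c)$ and $\mu(c)+1\bmod2^N$. Its \emph{out-arm}, read from the cell to the tip, is labeled by bits that spell a number $\nu(c)$. The least significant bit comes first. First cells have $\nu(c)=0$, and a cell has an $h$-child iff $\mu(c)\neq2^N-1$. Cells carry tiles that respect $\mathsf H$ and the initial word. Variables $\mathit{in}$ and $\mathit{out}$ mark the tips. Further variables copy onto both arms the tile of the cell, its position modulo $3$ ($\mathit{pos}_i$), the depth of its row modulo $3$ ($\mathit{row}_i$), and the direction of its row ($\mathit{dir}_d$).

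With auxiliary variables, all these requirements concern only a node and its children. An $n$-bit counter measures each arm. A carry bit on the in-arm, true at the tip, checks the second track and is true at the cell iff $\mu(c)=2^N-1$. One variable forces zeros on the out-arms of first cells, and $n$ variables mark the initial cells of the root row. To address children, let exactly one of $q_0,q_1,q_2$ record the depth of a node modulo $3$, and use
\[
\Box_y\psi=\textstyle\bigwedge_{i\in\mathbb Z_3}\big(q_i\ra K_y(q_{i+1}\ra\psi)\big).
\]
Let $\xi$ describe the root and state the requirements under $K_o$, using $\Box_y$ and its dual without nesting. It has polynomial size and holds at the root of every scaffold, viewed as in (b). Conversely, choosing witnesses step by step in any model of $\xi$ produces a scaffold with a map into the model that preserves the variables and sends $y$-edges into $R_y$.

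Let $\phi$ be the conjunction of $\xi$ and the following formulas, each under $K_o$, for all $i\in\mathbb Z_3$, $d\in\{1,2\}$ and tiles $\tau$:
\begin{align*}
&\mathit{in}\ra K_{x_1}\neg\mathit{out},\\
&\mathit{in}\wedge\mathit{pos}_i\ra K_{x_2}\neg(\mathit{out}\wedge\mathit{pos}_{i+1}),\\
&\mathit{in}\wedge\mathit{row}_i\wedge\tau\ra
K_{x_3}\big(\mathit{out}\wedge\mathit{row}_{i+1}\wedge\mathit{dir}_d\ra\textstyle\bigvee_{(\tau,\tau')\in\mathsf V_d}\tau'\big).
\end{align*}

\emph{Correctness.} In a scaffold, the path from the in-tip of $c$ to the out-tip of $c'$ has exactly $2N$ digits. Its label lies
\begin{itemize}
\item in $X_1$ iff $c=c'$ and $\mu(c)\neq\nu(c')$;
\item in $X_2$ iff $c,c'$ are equal or adjacent in a row, and $\mu(c)+1\not\equiv\nu(c')\pmod{2^N}$;
\item in $X_3$ iff their rows are equal or adjacent, and $\mu(c)=\nu(c')$.
\end{itemize}
Suppose that $\phi$ has a model on $\K_\Phi$, and map a scaffold into it. By (a), the first two formulas force $\mu(c)$ and $\nu(c)$ to equal the position of $c$ in its row. So rows have length $2^N$, and the third formula enforces $\mathsf V_1$ and $\mathsf V_2$. This is a solution. Conversely, a solution gives a scaffold in which $\mu(c)=\nu(c)$ is the position of $c$. By (b), it is a model of $\phi$ on $\K_\Phi$.
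\end{proof}

\begin{theorem}[uniform complexity]\label{thm:uniform}
For a fixed finite set of agents and a fixed language $\La(\Sigma,\G)$, the uniform problem is in 3EXPTIME. If there are at least twelve agents and the language contains $\mathcal{EL}$, it is 3EXPTIME complete.
\end{theorem}
\begin{proof}
Let $k=(b+2)^{|A|}$. Running the definition of the languages $J_\alpha$ on words of length at most $k$ takes doubly exponential time. By Lemmas~\ref{lem:pat}, \ref{lem:grammar} and \ref{lem:bound}, $L_x$ is the union of those patterns of fewer than $n_k$ items all of whose words of length at most $k$ lie in $L_x$. Since $\Sigma$ is fixed, $n_k$ is polynomial in $k$. So $\Theta_L(\phi)$ can be written down in doubly exponential time. By Theorem~\ref{thm:corr}, it remains to run the EXPTIME test for tolerance frames on $\phi\wedge\Theta_L(\phi)$. Hardness is Lemma~\ref{lem:hard}.
\end{proof}

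The same computation produces the scheme (A$_{\K_\Phi}$). For finite sets of Horn conditions, Theorem~\ref{thm:ax} is thus effective.

\subsection{The role of the hypotheses}

\begin{proposition}[sharpness]\label{prop:sharp}
With five agents, satisfiability of $\mathcal{EL}$-formulas is undecidable over
\begin{enumerate}
\item some class of similarity frames, not all reflexive, defined by finitely many Horn conditions;
\item some class of reflexive similarity frames closed under subframes;
\item some class of reflexive similarity frames closed under squares.
\end{enumerate}
Without symmetry, some class of reflexive frames with positivity, closed under subframes and squares, has a satisfiable $\mathcal{EL}$-formula with no finite model in the class.
\end{proposition}
\begin{proof}
Let $A=\{h_0,h_1,v_0,v_1\}$ and $\ag=A\cup\{o\}$, with $C(a)=\{a\}$ for $a\in A$ and $C(o)=\emptyset$. Indices are read modulo $2$. Whenever $(s,t)\in R_{h_i}$ and $(s,s')\in R_{v_j}$, the three classes require, respectively:
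\begin{enumerate}
\item every $R_{v_j}$-successor $t'$ of $t$ is an $R_{h_i}$-successor of $s'$;
\item the same, provided that $s'\neq s$ and $t'\neq t$;
\item some $R_{v_j}$-successor $t'$ of $t$ is an $R_{h_i}$-successor of $s'$.
\end{enumerate}
We reduce from the undecidable problem of tiling $\mathbb Z^2$, or equivalently $\mathbb N^2$, subject to horizontal and vertical relations $\mathsf H,\mathsf V$ \cite{Ber66}. Take variables $g_{ij}$ and a variable for each tile. The formula asserts $g_{00}$. It also says, under $K_o$, that exactly one $g_{ij}$ and exactly one tile hold, and that each $g_{ij}\wedge\tau$ implies
\begin{align*}
&\langle h_i\rangle g_{i+1,j}\wedge[h_i]\big(g_{ij}\vee(g_{i+1,j}\wedge\textstyle\bigvee_{(\tau,\tau')\in\mathsf H}\tau')\big)\quad\text{and}\\
&\langle v_j\rangle g_{i,j+1}\wedge[v_j]\big(g_{ij}\vee(g_{i,j+1}\wedge\textstyle\bigvee_{(\tau,\tau')\in\mathsf V}\tau')\big).
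\end{align*}
A tiling of $\mathbb Z^2$ gives a model in each class. Join $(m,n)$ to $(m+1,n)$ by $h_m$ and to $(m,n+1)$ by $v_n$, and add all loops for the last two classes.

Conversely, in a model we choose states $f(m,n)\models g_{mn}$, for $m,n\in\mathbb N$, joined in the same way. The diamonds supply the two axes. Suppose that $s=f(m,n)$, $t=f(m+1,n)$ and $s'=f(m,n+1)$ are chosen. In the first two classes, any $R_{v_n}$-successor of $t$ satisfying $g_{m+1,n+1}$ completes the square. In the third, the condition supplies $t'$, and the boxes at $t$ and $s'$ force $g_{m+1,n+1}$ there. The tiles at the chosen states form a tiling.

For the last statement, take the reflexive frames with positivity in which $R_a$ is a partial order. The formula $K_a(\langle a\rangle p\wedge\langle a\rangle\neg p)$ is satisfiable on $(\mathbb N,\le)$ and on no finite partial order.
\end{proof}

\section{Conclusion}

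Over an admissible class of reflexive similarity frames, the epistemic languages detect only which sequences of indistinguishability steps force which others. This information has a finite description. It yields small models inside the class, determines the complexity of the logic, and gives a single axiom scheme in the full language. To treat a new Horn condition on reflexive similarity frames, one therefore only has to find its basis, and for finitely many conditions on finitely many abilities this can be done mechanically.

Three questions remain. The similarity metrics of \cite{CMZ09} allow self-similarity to vary between states. That case lies outside our theorems, and Proposition~\ref{prop:sharp} shows that it cannot be handled by simply dropping reflexivity from them. We have not determined which admissible classes are finitely axiomatizable in languages that are not full, such as $\mathcal{ELCDM}$. Finally, we do not know the least number of agents for which the uniform problem is 3EXPTIME hard.

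\end{document}
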